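# Sharp evaluation complexity of finite-dimensional nonexpansive fixed point problems under small relative errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive self-mapping of the Euclidean unit ball of $\mathbb R^d$ that is accessible only through approximations $T_n$ with $\|T_nx-Tx\|\le\sigma\|x-Tx\|$. With exact values, $O(d\ln(1/\varepsilon))$ evaluations are known to give a point with residual at most $\varepsilon$. We prove that, for fixed $d$ and fixed $0<\sigma\le 1/(60d)$, the optimal number of evaluations has order $\ln^d(1/\varepsilon)$. For fixed $d$ and $\sigma=\varepsilon^\beta$, $\beta>0$, the exact exponent of the logarithm is $\min\{d,\lceil 1/(2\beta)\rceil\}$. The lower bounds hold for randomized methods and, for every fixed $\sigma>0$, exclude a bound polynomial in $d$ and $\ln(1/\varepsilon)$. They yield worst-case lower bounds for triple hierarchical variational inequalities under a Hölder error bound with exponent greater than one, and for convex minimization from inexact gradients alone.

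**MSC:** 47H09; 47J25; 65Y20; 90C25

**Keywords:** nonexpansive mapping; sequence of nearly nonexpansive mappings; relative error; oracle complexity; triple hierarchical variational inequality

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space and let $T:C\to C$ be nonexpansive. The fixed point problem asks for a point of
$$F(T)=\{x\in C:Tx=x\}.$$
A hierarchical variational inequality is posed over $F(T)$, and a triple hierarchical one is posed over the solution set of such an inequality. Iterative methods for these problems were given by Iiduka [1], Yao *et al.* [2] and Ceng *et al.* [3].

In 2014, Sahu *et al.* [4] allowed the $n$th step to use an approximation $T_n$ in place of $T$. Their sequence $\{T_n\}$ is *nearly nonexpansive*:
$$\|T_nx-T_ny\|\le\|x-y\|+a_n,\qquad a_n\to0.$$
It converges to $T$, keeps the fixed points of $T$, and satisfies an error bound which, in the absence of their additional variational constraint, reads
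$$\|x-T_nx\|\ge\bar k\operatorname{dist}(x,F(T))^\theta. \tag{1.1}$$
Under further conditions on the parameters and the iterates, they obtained strong convergence without a rate. This raises the question of how much speed must be lost, by any method, when $T$ is replaced by $\{T_n\}$.

We measure the quality of approximations that keep the fixed points by the condition
$$\|T_nx-Tx\|\le\sigma_n\|x-Tx\|\quad\text{for all }x\in C,\qquad 0\le\sigma_n<1. \tag{1.2}$$
It gives $F(T_n)=F(T)$. If $C$ is bounded and $\sigma_n\to0$, it makes $\{T_n\}$ nearly nonexpansive with $a_n=2\sigma_n\operatorname{diam}C$. Condition (1.2) is not assumed in [4], but the projected steps $P_C(I-t_nA)$ used there satisfy such an inequality with respect to their limit $P_C(I-tA)$, with $\sigma_n=|1-t_n/t|$. Indeed, $y=P_C(x-tAx)$ implies $y=P_C(x-t_nAx+(1-t_n/t)(y-x))$.

Rates for fixed point iterations with absolute errors were obtained by Bravo *et al.* [5]. Relative errors go back to Rockafellar [6] and Polyak [7]. Gannot [8] analyzed gradient methods with such errors. Recently, Vasin and Gasnikov [9] proved lower bounds for first-order methods in a dimension that grows with the number of steps.

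In a fixed dimension, much faster methods exist. Improving on Sikorski *et al.* [10], Huang *et al.* [11] found a point with $\|x-Tx\|\le\varepsilon$ in the unit ball of $\mathbb R^d$ from $O(d\ln(1/\varepsilon))$ exact evaluations. Cutting plane methods of this kind tolerate errors that are small in terms of $\varepsilon$ (see [12]). For convex minimization from erroneous function values, exponential lower bounds are due to Singer and Vondrák [13].

In this paper, we show that an arbitrarily small fixed relative error changes the optimal order from $\ln(1/\varepsilon)$ to $\ln^d(1/\varepsilon)$. We also find the transition between these orders: the exponent rises by one as $\varepsilon$ passes each of the scales $\sigma^2,\sigma^4,\dots,\sigma^{2(d-1)}$.

The lower bound is suggested by the way the scheme of [4] combines its levels with widely separated weights. In such a sum, a relative error hides every level until all the more heavily weighted ones have been solved. We build a hierarchy of up to $d$ levels in which this work must be repeated at each step of a search at the next level.

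Several ingredients have precedents. Shellman and Sikorski [14] used nested bisection for the maximum norm. Blanchard *et al.* [15] used recursive cutting planes to save memory. Nested searches appear in the lower bounds of Etessami *et al.* [16] for Tarski fixed points and of Blanchard [17] for methods with limited memory. Our selection of a point after a cutting plane run follows the idea of accuracy certificates [18].

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $B$ is the closed unit ball of $\mathbb R^d$, and $P_K$ is the metric projection onto $K$. We write $a\asymp b$ if $a/b$ eventually stays between two positive constants, which may depend on the parameters held fixed. A mapping $A:\mathbb R^d\to\mathbb R^d$ is

1. *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;
2. *firmly nonexpansive* if $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y$.

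An *$s$-evaluation* of $A$ at $x$ is any vector $g$ with $\|g-Ax\|\le s\|Ax\|$.

Let $T:B\to B$ be nonexpansive and let $T_n:B\to B$ satisfy (1.2). At step $n$, a *method* chooses $x_n\in B$ and receives $T_nx_n$. After $N$ steps it returns $\hat x\in B$. Its choices are measurable functions of the earlier answers and possibly of a random seed. It knows $\{\sigma_n\}$, and only evaluations are counted.

We denote by $Q_d(\varepsilon,\sigma)$ the least $N$ for which some method achieves $\|\hat x-T\hat x\|\le\varepsilon$ with probability at least $1/2$, for all such $T$ and $\{T_n\}$ with $\sigma_n\equiv\sigma$. All the methods constructed below are deterministic.

We shall use four lemmas.

**Lemma 2.1** ([19]) *The following mappings of $\mathbb R^d$ are firmly nonexpansive:*

(i) *$(I-S)/2$, if $S$ is nonexpansive;*

(ii) *$I-(I+\mu^{-1}A)^{-1}$, if $A$ is continuous and monotone and $\mu>0$; this mapping is defined everywhere and has the same zeros as $A$;*

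(iii) *$\nabla f$ and $I-\nabla f$, if $f$ is convex and $\nabla f$ is $1$-Lipschitzian.*

**Lemma 2.2** ([20]) *If $A$ is continuous on a nonempty compact convex set $K$, then some $p\in K$ satisfies $\langle Ap,y-p\rangle\ge0$ for all $y\in K$.*

The next lemma is the usual estimate for the centroid method of Levin [21] and Newman [22].

**Lemma 2.3** *Let $K_0\subset\mathbb R^d$ be a ball of radius $\rho$, let $0<\tau<1$, and let $M\ge3d\ln(1/\tau)$. For $i=1,\dots,M$, let $x_i$ be the centroid of $K_{i-1}$, let $b_i$ be any vector, and put $K_i=\{w\in K_{i-1}:\langle b_i,w-x_i\rangle\le0\}$. Then for every $w\in K_0$ there is an $i$ with*
$$\langle b_i,x_i-w\rangle\le2\tau\rho\|b_i\|.$$

*Proof* We may assume that no $b_i$ is zero. By Grünbaum's theorem [23], each cut leaves at most the fraction $1-1/e$ of the volume. Hence $\operatorname{vol}K_M<\tau^d\operatorname{vol}K_0$. Therefore some $w'\in w+\tau(K_0-w)$ satisfies $\langle b_i,w'-x_i\rangle>0$ for some $i$. Since $\|w'-w\|\le2\tau\rho$, the claim follows. □

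**Lemma 2.4** *Let $T,T_n$ be as above and put $A=(I-TP_B)/2$. Then $A$ is firmly nonexpansive on $\mathbb R^d$ and has a zero in $B$. Moreover, $\|P_Bx-TP_Bx\|\le2\|Ax\|$, and $(x-T_nP_Bx)/2$ is a $\sigma_n$-evaluation of $A$ at $x$.*

*Proof* The first assertion follows from Lemma 2.1 and Brouwer's theorem. Since $TP_Bx\in B$ and $P_B$ is nonexpansive, $\|P_Bx-TP_Bx\|\le\|x-TP_Bx\|=2\|Ax\|$. Now apply (1.2) at $P_Bx$. □

## 3 Main results

**Theorem 3.1** *Let $d\ge1$ and write $L=\ln(1/\varepsilon)$.*

(a) *For fixed $d$ and fixed $0<\sigma\le1/(60d)$, we have $Q_d(\varepsilon,\sigma)\asymp L^d$ as $\varepsilon\to0$.*

(b) *For fixed $d$ and fixed $\beta>0$, we have, as $\varepsilon\to0$,*
$$Q_d(\varepsilon,\varepsilon^\beta)\asymp L^k,\qquad k=\min\Big\{d,\Big\lceil\frac1{2\beta}\Big\rceil\Big\}.$$

(c) *There is an absolute constant $c_0$ such that*
$$Q_d(\varepsilon,\sigma)\ge\Big(\frac{L}{c_0d}\Big)^d$$
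*whenever $0<\sigma<1$ and $L\ge c_0d\,(\ln(1/\sigma)+d\ln(2d))$.*

We deduce this from one lower bound and two upper bounds. The lower bound is proved first for gradients.

**Theorem 3.2** *There is an absolute constant $c_1>0$ with the following property. Let $1\le k\le d$ and $m\ge2$ be integers, let $0<\sigma<1$, and put*
$$\varepsilon_*=\varepsilon_*(k,m,\sigma)=\sigma^{2(k-1)}\exp\big(-c_1k(m+k\ln m)\big).$$
*Consider any randomized method that evaluates an unknown vector field $g$ at fewer than $m^k$ points of $\mathbb R^d$ and returns $\hat x$. Then there are $f\in C^\infty(\mathbb R^d)$ and a field $g$ such that:*

(i) *$\varepsilon_*I\preceq\nabla^2f\preceq I$, and the minimizer of $f$ lies in $B$;*

(ii) *$\|g(x)-\nabla f(x)\|\le\sigma\|\nabla f(x)\|$ for all $x$;*

(iii) *$\|\nabla f(\hat x)\|\ge\varepsilon_*$ with probability at least $3/4$.*

*Proof* We count $\hat x$ as a query and add dummy queries, so that there are exactly $N=m^k$ queries. The proof has four steps.

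*Step 1. A random convex function with $k$ levels.*

Fix a smooth $\psi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{v\in\mathbb Z}\psi(t-v)=1$. Fix a smooth nondecreasing $\chi$ with $\chi(t)=\operatorname{sgn}t$ for $|t|\ge1$. Let $\kappa\ge4$ be an absolute constant bounding $\chi'$, $(\sum_v|\psi'(t-v)|)^2$ and $\sum_v|\psi''(t-v)|$. Set
$$\nu=(1200\kappa)^k3^mN,\qquad h_j=\nu^{1-j}.$$
Let $\xi_{j,v}$, for $1\le j\le k$ and $v\in\mathbb Z^{j-1}$, be independent and uniform on $[0,1]$. For $z\in\mathbb R^k$ define
$$\phi_j(z)=\frac{h_j}{\kappa k}\sum_{v}\xi_{j,v}\prod_{i<j}\psi\Big(\frac{z_i}{h_j}-v_i\Big),\qquad r_j(z)=z_j-\phi_j(z).$$
Thus $\phi_1$ is constant, $\phi_j$ depends only on $z_1,\dots,z_{j-1}$, and
$$0\le\phi_j\le\frac{h_j}4,\qquad|\partial_i\phi_j|\le\frac1k,\qquad\|\nabla^2\phi_j\|\le\frac1{h_j}. \tag{3.1}$$
In particular, $r_j$ is $2$-Lipschitzian in the maximum norm of the first $j$ coordinates.

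Let $H_j$ be a primitive of $t\mapsto\chi(t/h_{j+1})$, write $\chi_j=\chi(r_j/h_{j+1})$, and put
$$G(z)=\sum_{j=1}^k\Big(h_j^2H_j(r_j(z))+\frac{h_j}2z_j^2\Big).$$
Its Hessian is
$$\nabla^2G=\operatorname{diag}(h_j)+\sum_jh_j^2H_j''(r_j)\nabla r_j\nabla r_j^{\mathsf T}-\sum_jh_j^2\chi_j\nabla^2\phi_j.$$
The middle sum is positive semidefinite, and its $j$th term has norm at most $2\kappa\nu h_j$. The $j$th term of the last sum has norm at most $h_j$ and involves only the first $j-1$ coordinates. Since $\sum_{l>j}h_l\le h_j/2$, we obtain
$$\tfrac12\operatorname{diag}(h_j)\preceq\nabla^2G\preceq4\kappa\nu I.$$

Now put $\Lambda=4/\sigma$ and $w_j=h_j^2\Lambda^{1-j}$. For $x\in\mathbb R^d$, let $z_j=x_j/w_j$ and
$$\tilde f(x)=G(z)+\frac12\sum_{i>k}x_i^2.$$
Since $h_j/w_j^2\ge1$, we have
$$\tfrac12I\preceq\nabla^2\tilde f\preceq\Gamma I,\qquad\Gamma=\frac{4\kappa\nu}{w_k^2}=4\kappa\nu^{4k-3}\Lambda^{2(k-1)}. \tag{3.2}$$
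For $j\le k$,
$$\frac{\partial\tilde f}{\partial x_j}=\Lambda^{j-1}\Big(\frac{z_j}{h_j}+\chi_j-\zeta_j\Big),\qquad\zeta_j=\sum_{l>j}\frac{h_l^2}{h_j^2}\chi_l\,\partial_j\phi_l,\qquad|\zeta_j|\le\frac14. \tag{3.3}$$

*Step 2. The inexact gradient.*

Let $j(x)$ be the largest $j$ with $|r_j(z)|\ge h_{j+1}$, and let $j(x)=0$ if there is none. Suppose $j=j(x)\ge1$. By (3.1), either $\chi_j=1$ and $z_j\ge0$, or $\chi_j=-1$ and $z_j\le h_j/4$. Hence (3.3) gives
$$\|\nabla\tilde f(x)\|\ge\tfrac12\Lambda^{j(x)-1}\quad\text{whenever }j(x)\ge1. \tag{3.4}$$
At the minimizer we therefore have $j(x)=0$. There $|x_j|\le|z_j|\le h_j/2$ for $j\le k$, and the remaining coordinates vanish. So the minimizer lies in $B$.

Obtain $\tilde g(x)$ from $\nabla\tilde f(x)$ by deleting the terms $\chi_i-\zeta_i$ in (3.3) for all $i<j(x)$. If $j(x)\le1$, nothing changes. Otherwise, by (3.4),
$$\|\tilde g(x)-\nabla\tilde f(x)\|\le\frac54\sum_{i<j(x)}\Lambda^{i-1}\le2\Lambda^{j(x)-2}\le\sigma\|\nabla\tilde f(x)\|.$$

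Take $f=\tilde f/\Gamma$ and $g=\tilde g/\Gamma$. Since $\ln\nu=O(m+k\ln m)$, a suitable $c_1$ gives $1/(2\Gamma)\ge\varepsilon_*$. Then (i) and (ii) hold for all values of the $\xi_{j,v}$. By (3.4) and Fubini's theorem, it remains to show, for each fixed seed, that with probability at least $3/4$ every query $x$ has $j(x)\ge1$.

*Step 3. A record that determines the answers.*

We process the queries in order, using their $z$-coordinates. Each query starts at level $k$ and moves down according to two rules.

(R1) At level $k$, every query is a *probe* and is its own representative. Suppose a query $z$ reaches level $j$, where $0\le j<k$. If an earlier query $z'$ reached level $j$ and $|z_i-z_i'|\le2h_{j+1}$ for all $i\le j$, then $z$ takes the level-$j$ representative of the first such $z'$. Otherwise $z$ is a level-$j$ probe and represents itself.

(R2) For $j\ge1$, the *label* of a level-$j$ probe $z$ is $0$ if $|r_j(z)|\le5Nh_{j+1}$, and is $\operatorname{sgn}r_j(z)$ otherwise. A query at level $j$ receives the label of its representative. If this is $\pm1$, the query stops. If it is $0$, we *disclose* all $\xi_{j,v}$ for which the query satisfies $|z_i/h_j-v_i|<1$ for all $i<j$, and the query reaches level $j-1$.

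A query differs from its level-$j$ representative by at most $2Nh_{j+1}$ in each of the first $j$ coordinates. Their values of $r_j$ thus differ by at most $4Nh_{j+1}$. For every query at level $j\ge1$, it follows that
$$\text{label }\pm1\ \Rightarrow\ \pm r_j(z)\ge h_{j+1},\qquad\text{label }0\ \Rightarrow\ |r_j(z)|\le9Nh_{j+1}. \tag{3.5}$$

Suppose a query stops at level $j\ge1$. Then $j(x)\ge j$, and its label equals $\chi_j$. The disclosed variables determine $\phi_l(z)$ and $\nabla\phi_l(z)$ for all $l>j$. By (3.3), these data determine $j(x)$ and $g(x)$. If the query reaches level $0$, the disclosed variables alone determine $g(x)$. Thus the whole run can be reconstructed from the labels and the disclosed variables.

*Step 4. Counting probes.*

Let $M_j$ be the number of level-$j$ probes, so that $M_k=N$. Put $q=18\cdot2^k\kappa kN/\nu$. We claim that, for $1\le j\le k$ and every integer $s\ge1$,
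$$\mathbb P(M_{j-1}=s,\ M_j\le ms)\le(3^mq)^s. \tag{3.6}$$

Fix all $\xi_{l,v}$ with $l\ne j$. For $\omega\in\{-1,0,1\}^{ms}$, consider the modified run in which the labels of the successive level-$j$ probes are read from $\omega$. The answers are computed from the record as in Step 3, and the run is aborted if more than $ms$ such labels are needed. Labels at other levels do not involve the variables $\xi_{j,v}$. Hence the modified run uses these variables only through disclosure.

Consider a query $z$ that becomes a level-$(j-1)$ probe in this run. That it does so is decided before its level-$j$ disclosure. None of the variables then disclosed has been disclosed earlier. Otherwise an earlier query would have reached level $j-1$ within $2h_j$ of $z$ in the first $j-1$ coordinates, contrary to (R1).

Given the past, these variables are therefore independent and uniform. At most $2^{j-1}$ of them occur in $\phi_j(z)$, so one has a coefficient of at least $h_j/(2^k\kappa k)$. Consequently the conditional probability that $|r_j(z)|\le9Nh_{j+1}$ is at most $q$. The probability that the modified run has at least $s$ level-$(j-1)$ probes, the first $s$ of which all satisfy this inequality, is then at most $q^s$.

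If the event in (3.6) occurs, the true run agrees with the modified run for some $\omega$. By (3.5), all its level-$(j-1)$ probes satisfy the inequality. Summing over the $3^{ms}$ strings proves (3.6).

The choice of $\nu$ gives $3^mq\le1/(8k)$. Summing (3.6) over $j$ and $s$ shows that, with probability at least $6/7$, every $j$ satisfies $M_{j-1}=0$ or $M_j>mM_{j-1}$. On this event, $M_0\ge1$ would give $M_k>m^k=N$. Hence no query reaches level $0$, and by (3.5) every query has $j(x)\ge1$. □

We next pass to self-mappings of the ball.

**Corollary 3.1** *Let $k,m,\sigma$ be as in Theorem 3.2, let $0<\rho\le1/8$, and put $\varepsilon_*=\varepsilon_*(k,m,\sigma/2)$. For every method with fewer than $m^k$ evaluations, there are a nonexpansive $T:B\to B$ with a unique fixed point $p$ and a mapping $\widetilde T:B\to B$ such that:*

(i) *$\|\widetilde Tx-Tx\|\le\sigma\|x-Tx\|$ on $B$;*

(ii) *$\|x-Tx\|\ge\frac{\varepsilon_*}{16}\|x-p\|$ on $B$, and $\|x-Tx\|\ge\frac18\|x-p\|$ if $\|x-p\|\ge6\rho$;*

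(iii) *when all answers are given by $\widetilde T$, we have $\|\hat x-T\hat x\|\ge\rho\varepsilon_*/16$ with probability at least $3/4$.*

*Proof* For $f,g$ as in Theorem 3.2 with error $\sigma/2$, put
$$a(x)=\frac\rho8\nabla f(x/\rho),\qquad b(x)=\frac12(x-P_{2\rho B}x),\qquad T=I-a-b.$$
Define $\widetilde T$ in the same way with $g$ in place of $\nabla f$. One value of $\widetilde T$ requires one value of $g$. We choose $f,g$ for the resulting method, whose output is $\hat x/\rho$.

The mapping $a+b$ is the $1$-Lipschitzian gradient of a strongly convex function. Hence $T$ is nonexpansive. Its only fixed point is the zero $p$ of $a$, and $\|p\|\le\rho$. For $x\in B$ we have $\|x-b(x)\|\le5/8$ and $\|a(x)\|\le9/64$, so both $T$ and $\widetilde T$ map $B$ into $B$.

If $b(x)\ne0$, then $b(x)$ is a positive multiple of $x$ and $\|x\|>2\rho$. Monotonicity gives $\langle a(x),x\rangle\ge\langle a(x),p\rangle\ge-\rho\|a(x)\|$. Thus $\langle a(x),b(x)\rangle\ge-\frac12\|a(x)\|\|b(x)\|$ for all $x$, and so
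$$\|x-Tx\|\ge\tfrac12\max\{\|a(x)\|,\|b(x)\|\}.$$
This gives (i), (iii) and the first part of (ii). For the second part, use $\|b(x)\|\ge\frac12(\|x-p\|-3\rho)$. □

The first upper bound gains a factor of order $\sigma^2$ at each level of a recursion. A square-root relation between the admissible error and the conditioning also appears, for a single level, in [8].

**Theorem 3.3** *Let $s_1,\dots,s_k\in(0,1/5]$ satisfy $\sigma\le s_1$ and $2s_j\le s_{j+1}$. Then*
$$Q_d\Big(2\prod_{j=1}^k(12s_j^2),\ \sigma\Big)\le2\prod_{j=1}^k\big(30d\ln(1/s_j)\big).$$

*Proof* *Step 1. One level.*

Let $A$ be firmly nonexpansive and let $0<s\le1/5$. Put $\mu=4s^2$ and $A^+=I-(I+\mu^{-1}A)^{-1}$. We show that, for any $y$, at most $30d\ln(1/s)$ $s$-evaluations of $A$ produce

(α) a $2s$-evaluation of $A^+$ at $y$;

(β) a point $x$ with $\|Ax\|\le12s^2\|A^+y\|$.

Write $z=y-A^+y$ and $R=\|y-z\|$, so that $Az=\mu(y-z)$. Monotonicity and the Lipschitz property give $\mu R\le\|Ay\|\le2R$. Evaluate $A$ at $y$, obtaining $g_0$. If $g_0=0$, then $R=0$ and both tasks are trivial. Otherwise let $K_0$ be the ball with center $y$ and radius $\rho=2\|g_0\|/\mu$. Then
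$$\max\{R,\|Ay\|\}\le\rho\le5R/\mu.$$

Run the procedure of Lemma 2.3 with $\tau=s^9$ and $b_i=g_i+\mu(x_i-y)$, where $g_i$ is an $s$-evaluation at $x_i$. Altogether this takes $1+\lceil27d\ln(1/s)\rceil\le30d\ln(1/s)$ evaluations. Put $\Delta=s^2\mu R^2$. Since $\|b_i\|\le4\rho$ and $8\tau\rho^2\le\Delta$, we get
$$\min_i\langle b_i,x_i-w\rangle\le\Delta\quad\text{for all }w\in K_0. \tag{3.7}$$

Let $u_i=\|Ax_i-Az\|$ and $v_i=\|x_i-z\|$. From $b_i=(Ax_i-Az)+\mu(x_i-z)+(g_i-Ax_i)$ we obtain
$$\langle b_i,x_i-z\rangle\ge u_i^2+\mu v_i^2-s(u_i+\mu R)v_i\ge\tfrac12u_i^2+\tfrac\mu2v_i^2-\Delta. \tag{3.8}$$
Here we used $su_iv_i\le\frac12u_i^2+\frac\mu8v_i^2$ and $s\mu Rv_i\le\frac\mu4v_i^2+\Delta$.

The function
$$\Psi(w)=\max_i\Big\{\langle b_i,w-x_i\rangle+\frac\mu2\|w-x_i\|^2\Big\}$$
is known to the method and is $\mu$-strongly convex. By (3.7), $\Psi\ge-\Delta$ on $K_0$. By (3.8), $\Psi(z)\le\Delta$. Its minimizer $\hat z$ over $K_0$ therefore satisfies $\frac\mu2\|\hat z-z\|^2\le2\Delta$, that is, $\|\hat z-z\|\le2sR$. So $y-\hat z$ solves (α).

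By (3.7) with $w=z$ and (3.8), some $i$ has $u_i^2\le4\Delta=\mu^2R^2$, and hence $\|Ax_i\|\le2\mu R$. The query $x$ with the smallest $\|g_i\|$ then satisfies
$$\|Ax\|\le\frac{1+s}{1-s}\,2\mu R\le12s^2R.$$
This solves (β).

*Step 2. The recursion.*

Let $A_1$ be the mapping of Lemma 2.4, and let $A_{j+1}=A_j^+$, formed with $s=s_j$. By Lemma 2.1, these mappings are firmly nonexpansive and have a common zero in $B$. Put $M_j=30d\ln(1/s_j)$. By (α) and induction, an $s_j$-evaluation of $A_j$ costs at most $M_1\cdots M_{j-1}$ original evaluations.

Start from $y_{k+1}=0$, where $\|A_{k+1}y_{k+1}\|\le1$. For $j=k,\dots,1$, use (β) to find $y_j$ with $\|A_jy_j\|\le12s_j^2\|A_{j+1}y_{j+1}\|$. By Lemma 2.4, $P_By_1$ has the required residual. The total cost is at most $\sum_jM_1\cdots M_j\le2M_1\cdots M_k$. □

The second upper bound shows that more than $d$ levels are never needed.

**Theorem 3.4** *If $0\le\sigma\le1/(60d)$ and $0<\varepsilon\le1/2$, then $Q_d(\varepsilon,\sigma)\le c(d)\ln^d(1/\varepsilon)$, where $c(d)$ depends only on $d$.*

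*Proof* Let $A$ be as in Lemma 2.4 and put $\delta=1/(30d)$. The method halts and returns $P_Bx$ as soon as an evaluation $g$ at a point $x$ has $\|g\|\le\varepsilon/4$. The residual is then at most $\varepsilon$. Suppose that this never happens. At every query, the unit vector $v=g/\|g\|$ then satisfies
$$\|Ax\|>\varepsilon/5,\qquad\Big\|v-\frac{Ax}{\|Ax\|}\Big\|\le2\sigma\le\delta. \tag{3.9}$$

A *$k$-disc* of radius $R$ is a set $K=\{c+w:w\in V,\ \|w\|\le R\}$, where $V$ is a $k$-dimensional subspace. Define
$$\operatorname{gap}_K(x,v)=\max_{y\in K}\langle v,x-y\rangle=\langle v,x-c\rangle+R\|P_Vv\|.$$
By induction on $k$, we construct a procedure which, for a $k$-disc of radius $R\le2$, returns a query $x\in K$ and its vector $v$ with
$$\operatorname{gap}_K(x,v)\le12k\delta R. \tag{3.10}$$

For $k=0$ it queries the only point of $K$. Let $k\ge1$, and let $p\in K$ be given by Lemma 2.2. By monotonicity, $\langle Ax,p-x\rangle\le0$ on $K$. So (3.9) gives
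$$\langle v,p-x\rangle\le\delta\|p-x\|\quad\text{for every query }x\in K. \tag{3.11}$$

*Step 1. Comparing two candidates.*

Let $0<r\le R$ and $t=\delta r/16$. Suppose $q_1,q_2\in K$ and $\ell=\|q_2-q_1\|\ge r/4$. We show that one call for a $(k-1)$-disc either achieves (3.10) or identifies an $i$ with $\|p-q_i\|>\delta t$.

Put
$$u=(q_2-q_1)/\ell,\qquad q=q_1+tu,\qquad\tau=t/R,\qquad K'=(1-\tau)q+\tau K.$$
Then $K'\subset K$ is a $k$-disc of radius $t$ containing $q$. Apply the procedure to the $(k-1)$-disc cut from $K'$ by the hyperplane through its center orthogonal to $u$. Let $(x,v)$ be the result and put $\alpha=\langle v,u\rangle$. Then
$$\|x-q\|\le2t,\qquad\|x-q_1\|\le3t,\qquad\operatorname{gap}_{K'}(x,v)\le12(k-1)\delta t+|\alpha|t. \tag{3.12}$$
If (3.10) holds, return $(x,v)$. Assume that it fails.

If $\alpha>3\delta$, we discard $q_2$. To justify this, suppose $\|p-q_2\|\le\delta t$. Then $\|p-x-\ell u\|\le4t\le\delta\ell$, and (3.11) gives $\alpha-\delta\le\delta(1+\delta)$, a contradiction.

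If $\alpha\le3\delta$, we discard $q_1$. Suppose $\|p-q_1\|\le\delta t$. Then (3.11) gives $\langle v,q_1-x\rangle\le5\delta t$, so that $\langle v,x-q\rangle\ge-5\delta t-\alpha t$. Hence
$$\operatorname{gap}_{K'}(x,v)=(1-\tau)\langle v,x-q\rangle+\tau\operatorname{gap}_K(x,v)>-5\delta t-\alpha t-2\tau t+12k\delta t.$$
Together with (3.12) and $\tau\le\delta/16$, this yields
$$12\delta<|\alpha|+\alpha+5\delta+2\tau\le11\delta+\delta/8,$$
again a contradiction.

*Step 2. Locating $p$.*

Suppose we know a point $c'\in K$ with $\|p-c'\|\le r$. Initially $c'=c$ and $r=R$. Choose a $\delta t$-net of $\{y\in K:\|y-c'\|\le r\}$ consisting of at most $(1+32/\delta^2)^k$ points of this set. Apply Step 1 as long as two remaining net points are at least $r/4$ apart.

A net point within $\delta t$ of $p$ is never discarded. Thus, unless the procedure has returned, every survivor is within $r/4+\delta t\le r/2$ of $p$. We take a survivor as the new $c'$ and halve $r$.

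After $J=\lceil\log_2(4/(\delta\varepsilon))\rceil$ rounds, we have $r\le\frac\delta2\min\{R,\varepsilon\}$. Query $x=c'$. For $y\in K$,
$$\langle Ax,x-y\rangle=\langle Ax,x-p\rangle+\langle Ax-Ap,p-y\rangle+\langle Ap,p-y\rangle\le r\|Ax\|+2rR.$$
By (3.9),
$$\operatorname{gap}_K(x,v)\le r+10rR/\varepsilon+2\delta R\le8\delta R,$$
so (3.10) holds. The number $N_k$ of evaluations satisfies $N_0=1$ and $N_k\le J(1+32/\delta^2)^kN_{k-1}+1$. Therefore $N_d\le c(d)\ln^d(1/\varepsilon)$.

*Step 3. The method halts.*

Apply the procedure to $K=2B$. Its result has gap at most $24d\delta=4/5$. On the other hand, let $p_0\in B$ be a zero of $A$. Then $p_0-v\in K$, and (3.11) holds with $p=p_0$. Hence
$$\operatorname{gap}_K(x,v)\ge\langle v,x-p_0\rangle+1\ge1-3\delta\ge9/10.$$
This contradiction shows that the method halts within $N_d$ evaluations. □

*Proof of Theorem 3.1* Take $\rho=1/8$ in Corollary 3.1. With an absolute constant $c_2$, and for $1\le k\le d$ and $m\ge2$, we obtain
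$$2(k-1)\ln(1/\sigma)+c_2k(m+k\ln m)<L\quad\Longrightarrow\quad Q_d(\varepsilon,\sigma)\ge m^k. \tag{3.13}$$

For (c), take $k=d$ and $m=\lfloor L/(4c_2d)\rfloor$. If $c_0$ is large enough, then $m\ge4d\ln(2d)$, which implies $d\ln m\le m$. Also $2d\ln(1/\sigma)\le L/4$. The sum in (3.13) is then at most $3L/4$, and (c) follows. Part (a) follows from (c) and Theorem 3.4.

In (b) we have $2(k-1)\beta<1$. Thus (3.13) applies with $m=\lfloor cL\rfloor$ for a small $c>0$ and all large $L$, which gives the lower bound. If $k=d$, the upper bound is Theorem 3.4.

If $k<d$, then $2k\beta\ge1$. Apply Theorem 3.3 with $k+1$ levels, taking $s_j=2^{j-1}\varepsilon^{1/(2k)}$ for $j\le k$ and a constant $s_{k+1}$. These choices are admissible for small $\varepsilon$. The residual is at most a constant depending on $k$ times $s_{k+1}^2\varepsilon$, hence at most $\varepsilon$ if $s_{k+1}$ is small. The cost is $O(L^k)$. □

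## 4 Applications

We give applications to sequences of nearly nonexpansive mappings, to triple hierarchical variational inequalities and to convex minimization.

Fix $d$ and a nonincreasing sequence $\{\sigma_n\}\subset(0,1)$ tending to zero. Let $E_N$ be the infimum of the residuals that a method with $N$ steps can guarantee, with probability at least $1/2$, over all nonexpansive $T:B\to B$ and all $\{T_n\}$ satisfying (1.2). The worst mapping may depend on $N$.

**Theorem 4.1**

(a) *If $\ln(1/\sigma_n)=O(n^{1/d})$, in particular if $\sigma_n=(n+1)^{-s}$ with $s>0$, then $\ln(1/E_N)\asymp N^{1/d}$.*

(b) *If $\sigma_n=\exp(-n^\gamma)$, where $\frac1{k+1}<\gamma<\frac1k$ for an integer $1\le k<d$, then $E_N=\sigma_N^{\,2k+o(1)}$.*

*Proof* Let $1\le l\le d$. Apply Corollary 3.1 with $l$ levels, $\sigma=\sigma_N$, $\rho=1/8$ and $m=\lfloor N^{1/l}\rfloor+1$. Take $T_n=\widetilde T$ for $n\le N$ and $T_n=T$ afterwards. This gives
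$$\ln(1/E_N)\le2(l-1)\ln(1/\sigma_N)+O(N^{1/l}).$$
The choices $l=d$ and $l=k+1$ give the lower bounds for $E_N$ in (a) and (b).

For the upper bound in (a), wait until $\sigma_n\le1/(60d)$ and apply Theorem 3.4. In (b), fix $\eta\in(0,1)$ and wait until step $n_0=\lceil(1-\eta)N\rceil$. Apply Theorem 3.3 with $s_j=2^{j-1}\sigma_{n_0}$. It needs $O(N^{\gamma k})=o(N)$ steps and gives a residual $O(\sigma_{n_0}^{2k})$. Finally let $\eta\to0$. □

Now restrict attention to mappings with
$$\|x-Tx\|\ge\bar k\operatorname{dist}(x,F(T))^\theta\quad\text{for all }x\in B. \tag{4.1}$$
Define $D_N$ as $E_N$ was defined, but over this class and with $\operatorname{dist}(\hat x,F(T))$ in place of the residual.

**Theorem 4.2** *Let $\theta>1$ and $0<\bar k\le2^{-\theta-3}$, and let $\{\sigma_n\}$ be as in Theorem 4.1(a). Then $\ln(1/D_N)\asymp N^{1/d}$. The lower bound for $D_N$ holds already for mappings with a unique fixed point.*

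*Proof* By (4.1), $D_N\le(E_N/\bar k)^{1/\theta}$. For the converse, repeat the preceding proof with $l=d$ and $\rho=\frac18\varepsilon_*^{1/(\theta-1)}$.

If $\|x-p\|\le6\rho$, then $\|x-p\|^{\theta-1}\le\varepsilon_*$, and Corollary 3.1(ii) gives $\|x-Tx\|\ge\frac1{16}\|x-p\|^\theta$. Otherwise, since $\|x-p\|\le2$, it gives $\|x-Tx\|\ge2^{-\theta-2}\|x-p\|^\theta$. Thus (4.1) holds. With probability at least $3/4$,
$$\|\hat x-p\|\ge\tfrac12\|\hat x-T\hat x\|\ge\varepsilon_*^{\theta/(\theta-1)}/256,$$
and $\ln(1/\varepsilon_*)=O(N^{1/d})$. □

Suppose in addition that $\sum\sigma_n<\infty$. The sequences in this proof then meet the assumptions on $\{T_n\}$ in [4, Theorem 3.1] that do not involve the parameters of the scheme, with $C=B$ and $A=0$. They are nearly nonexpansive, their deviations $\sup_B\|T_nx-T_{n+1}x\|$ are summable, $F(T_n)=F(T)$, and (1.1) holds with the constant $(1-\sigma_1)\bar k$.

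Since $F(T)=\{p\}$, the solution of the triple hierarchical variational inequality is $p$, whatever the upper-level operators are. Hence no method that evaluates $T_n$ once at step $n$ has a worst-case error below $\exp(-O(N^{1/d}))$ on this class. With $T_n=T$, Theorem 3.3 with $k=1$ solves the same instances with error at most $e^{-cN}$ for some $c>0$ and all large $N$.

**Theorem 4.3** *There is an absolute constant $c_3$ with the following property. Consider smooth convex functions $f$ on $\mathbb R^d$ with a $1$-Lipschitzian gradient and a minimizer in $B$, and the task of finding $x$ with $\|\nabla f(x)\|\le2^{-c_3d^2}$. With exact gradients, $O(d^3)$ evaluations suffice. If only $2^{-d}$-evaluations of the gradient are available, and no function values, then every method that succeeds with probability at least $1/2$ needs at least $2^d$ evaluations in the worst case.*

*Proof* For the first claim, apply (β) from the proof of Theorem 3.3 to $A=\nabla f$ and $y=0$, with $12s^2=2^{-c_3d^2}$. For the second, take $k=d$, $m=2$ and $\sigma=2^{-d}$ in Theorem 3.2. □

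## 5 Example

The following example illustrates why the first transition occurs at $\varepsilon\approx\sigma^2$.

**Example 5.1** Let $d=2$ and $0<\mu<1$, and define
$$T_\pm(x_1,x_2)=\big((1-\mu)x_1\pm\mu/2,\ 0\big).$$
These are contractions of $B$ with fixed points $(\pm\frac12,0)$. We have $\|T_+x-T_-x\|=\mu$ and $\|x-T_\pm x\|\ge|x_2|$. Outside the strip $|x_2|<\mu/\sigma$, the value of either mapping is therefore an admissible answer for the other. A method must enter this strip to tell them apart.

Here the strip is straight and easy to find. The construction in Theorem 3.2 with $k=2$ bends it at random, with an amplitude comparable to $\sqrt\mu$ up to powers of $\nu$. Such an amplitude exceeds the width $\mu/\sigma$ when $\mu<\sigma^2$. Each step of a search in $x_1$ then requires a new search in $x_2$. Table 1 lists the resulting orders for $d=4$.

**Table 1** The order of $Q_4(\varepsilon,\sigma)$ as $\varepsilon\to0$, by Theorem 3.1

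| Relative error | Optimal number of evaluations |
|---|---|
| $\sigma=\varepsilon^\beta$, $\beta\ge1/2$ | $\ln(1/\varepsilon)$ |
| $\sigma=\varepsilon^\beta$, $1/4\le\beta<1/2$ | $\ln^2(1/\varepsilon)$ |
| $\sigma=\varepsilon^\beta$, $1/6\le\beta<1/4$ | $\ln^3(1/\varepsilon)$ |
| $\sigma=\varepsilon^\beta$, $0<\beta<1/6$ | $\ln^4(1/\varepsilon)$ |
| fixed $0<\sigma\le1/240$ | $\ln^4(1/\varepsilon)$ |

**Remark 5.1** For fixed $\sigma>1/(60d)$ we have proved only the lower bound of order $\ln^d(1/\varepsilon)$. The dependence of the constants on $d$ is not determined. Our upper bounds locate a fixed point; they do not carry out the upper-level selection when $F(T)$ has more than one element.
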